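# ERROR-DEPENDENT THRESHOLDS AND TURÁN DENSITIES IN NON-ADAPTIVE GROUP TESTING WITH GENERAL TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the optimal number of non-adaptive tests depends on the allowed error probability $\varepsilon$, for a fixed number $K$ of defectives and any symmetric memoryless test model with finitely many inputs. The formula is exact to first order outside a countable set of $\varepsilon$. The strong converse can fail, and we give a necessary and sufficient condition for it. For $K=2$, the threshold is a step function that can jump only at $\varepsilon=1/2,1/3,1/4,\ldots$. For each $K$, the closure of the set of limiting optimal success probabilities, over all such models, is the set of Turán densities of $K$-uniform hypergraphs. For growing $K$, we construct a pooling model in which Fano's bound is asymptotically exact at every $\varepsilon$.

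***Index Terms*— Group testing, Strong converse, $\varepsilon$-capacity, Pinning lemma, Turán density**

## 1. INTRODUCTION

In group testing [1, 2], one looks for $K$ defectives among $N$ items using tests whose outcomes depend only on how the defectives take part. A strong converse says that tolerating a large error probability saves only a vanishing fraction of the tests. Tan and Atia [3] put this forward as a property of noisy group testing that does not depend on the noise model, and gave bounds for testing matrices with i.i.d. entries. We ask whether it holds for the *best* matrix, and what replaces it when it does not.

*Related Work:* For fixed $K$ and vanishing error probability, the optimal number of tests goes back to Malyutov and Mateev [4, 5]; see also [6]. Strong converses are known for i.i.d. designs in general sparse models [3, 7], and at the exact thresholds of two random designs under symmetric noise [8]. For arbitrary matrices, there are strong converses at the Shannon capacity of the noise channel [9, 10]. For a general test model, that capacity need not be attainable.

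The problem resembles coding for a discrete memoryless multiple-access channel, where the strong converse for average error always holds [11, 12]. Dependence on $\varepsilon$ is familiar when the channel itself is a mixture [13]. Our channel is memoryless, but the designer does not know which items will be active, as in random access [14, 15]. We show that it can pay to create a mixture deliberately. Applying Turán's theorem to pairs of i.i.d. variables is an idea of Katona [16]. To our knowledge, neither the dependence of the optimal number of tests on $\varepsilon$ for general test models nor its link with Turán densities has been obtained before.

*Main Contributions:* For fixed $K$, finite input alphabets and arbitrary, possibly continuous, outputs, we prove the following over all non-adaptive designs.

- A formula gives the limiting optimal success probability at all but countably many rates (Theorem 2).
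- The strong converse holds if and only if, among independent inputs, identically distributed ones maximize the information in one test (Theorem 4). It fails even for a noiseless monotone pooling test.
- The limiting success probabilities are Turán densities, and they approximate every Turán density. For $K=2$ this gives a finite-dimensional formula for the threshold (Theorem 5).
- The strong converse holds for the additive and dilution models named in [3]. For every monotone pooling test, the threshold is constant on some interval $0<\varepsilon<\varepsilon_0$ (Theorem 6).

For $K\to\infty$ with $K\le N^{1-\delta}$, we also exhibit a pooling model whose threshold is proportional to $1-\varepsilon$ (Theorem 7).

*Paper Outline:* Section 2 sets up the problem and the pinning lemma. Section 3 states the results for fixed $K$, and Section 4 proves them. Section 5 treats growing $K$, and Section 6 lists what remains open.

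## 2. PROBLEM SETUP AND PINNING LEMMA

### 2.1. The Testing Problem

A *test model* consists of a finite input alphabet $\mathcal X$, a measurable output space $\mathcal Y$, and a channel $W(\cdot|x_1,\ldots,x_K)$ that is invariant under permutations of its inputs. We exclude constant channels. We write $W(y|x)$ for densities with respect to a common measure.

A *design* is a matrix $\mathbf X=\{x_{nt}\}\in\mathcal X^{N\times T}$, chosen before any outcome is seen. The defective set $\mathcal K\subset[N]$ has size $K$. Given $\mathbf X$ and $\mathcal K$, the outcomes are independent, with
$$Y_t\sim W(\cdot\,|\,(x_{nt})_{n\in\mathcal K}).$$
When $\mathcal X=\{0,1\}$ we speak of a *pooling model*. In that case $W$ depends only on the number $k$ of defectives in the pool, and we write $W(\cdot|k)$.

Until Section 5, $K\ge2$ and $W$ are fixed while $N\to\infty$. Logarithms are natural unless a base is shown.

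### 2.2. Error Probability and the Strong Converse

An estimator $g$ sees $\mathbf X$ and $Y^T$ and returns a $K$-set. Let $P^*(N,T)$ be the largest probability that it returns $\mathcal K$, over all designs and estimators, when $\mathcal K$ is uniform. Put
$$T^*(N,\varepsilon):=\min\{T:P^*(N,T)\ge1-\varepsilon\}.\tag{1}$$
The *strong converse holds* if $T^*(N,\varepsilon)/T^*(N,\varepsilon')\to1$ for all $\varepsilon,\varepsilon'\in(0,1)$.

Randomization cannot improve the average error probability. On the other hand, relabeling the items at random makes the error probability the same for all $K$-sets. Thus (1) also describes the maximum error probability over $K$-sets when, as in [3], the matrix may be random.

### 2.3. The Pinning Lemma

For an arbitrary matrix, the entries of a random item may be strongly dependent across tests. The following known lemma [17, 18], a relative of the wringing technique [11, 12], removes most of this dependence using boundedly many classes of items. We include its short proof.

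**Lemma 1** (Pinning). *Let $\mathbf X$ be any design, let $m\ge1$ be an integer, and let $M$ be uniform on $[N]$. There is a partition of $[N]$ into at most $|\mathcal X|^m$ classes such that the class $V$ of $M$ satisfies*
$$\frac1{T^2}\sum_{t,t'}I(x_{Mt};x_{Mt'}|V)\le\frac{\log|\mathcal X|}{m}.\tag{2}$$

*Proof.* Let $t_1,t_2,\ldots$ be i.i.d. uniform on $[T]$ and independent of $M$. Put $\xi_j=x_{Mt_j}$ and $a_j=H(\xi_{j+1}|\xi_1^j,t_1^{j+1})\in[0,\log|\mathcal X|]$. Then
$$a_j-a_{j+1}=I(\xi_{j+1};\xi_{j+2}|\xi_1^j,t_1^{j+2}).$$
For some $0\le j<m$, this difference is at most $(\log|\mathcal X|)/m$. Fix values of $t_1,\ldots,t_j$ for which the bound still holds, and classify the items by their entries in these tests. □

## 3. MAIN RESULTS

A *profile* consists of a finite set $\mathcal V$ of item types, a distribution $w$ on $\mathcal V$, a finite set $\mathcal S$ of test slots, and distributions $P_{v,s}$ on $\mathcal X$ for $v\in\mathcal V$ and $s\in\mathcal S$.

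For $u\in\mathcal V^K$, draw $S$ uniformly from $\mathcal S$. Given $S$, draw $X_i\sim P_{u_i,S}$ independently, and then draw $Y\sim W(\cdot|X_1,\ldots,X_K)$. Define
$$I_{\mathcal L}(u):=I(X_{\mathcal L};Y|X_{\mathcal L^c},S),\qquad \Gamma(u):=\min_{\emptyset\ne\mathcal L\subset[K]}\frac{I_{\mathcal L}(u)}{|\mathcal L|}.\tag{3}$$
With $U=(U_1,\ldots,U_K)$ drawn i.i.d. from $w$, set
$$\Phi(R):=\sup_{\text{profiles}}\Pr[\Gamma(U)>R],\qquad C(\varepsilon):=\sup\{R:\Phi(R)>1-\varepsilon\}.\tag{4}$$
Both functions are monotone, so each has at most countably many discontinuities.

**Theorem 2** (Optimal Success Probability). *Fix $K$ and a test model. If $(\log N)/T\to R\in(0,\infty)$, then*
$$\Phi(R)\le\liminf P^*(N,T)\le\limsup P^*(N,T)\le\Phi(R-).\tag{5}$$
*In particular, $P^*(N,T)\to\Phi(R)$ at every continuity point of $\Phi$.*

**Corollary 3** (Optimal Number of Tests). *At every continuity point $\varepsilon\in(0,1)$ of $C$,*
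$$T^*(N,\varepsilon)=(1+o(1))\frac{\log N}{C(\varepsilon)}.\tag{6}$$

To evaluate these formulas, let
$$J(P_1,\ldots,P_K):=\tfrac1K I(X_1,\ldots,X_K;Y)$$
for independent inputs $X_i\sim P_i$. For $r\ge K$, define
$$C_r:=\max_{P_1,\ldots,P_r}\binom rK^{-1}\sum_{i_1<\cdots<i_K}J(P_{i_1},\ldots,P_{i_K}),\qquad C_\infty:=\max_PJ(P,\ldots,P).\tag{7}$$
Here $C_\infty>0$ is the classical vanishing-error rate [4, 5]. The number $C_K$ is the largest common rate of $K$ users on the multiple-access channel $W$.

**Theorem 4** (Criterion for the Strong Converse). *Fix $K$ and a test model. Then $C_r$ is nonincreasing with limit $C_\infty$, and*
$$\lim_{\varepsilon\downarrow0}C(\varepsilon)=C_\infty,\qquad C(\varepsilon)=C_K\quad\text{for }1-K!/K^K<\varepsilon<1.\tag{8}$$
*The strong converse holds if and only if*
$$\max_{P_1,\ldots,P_K}J(P_1,\ldots,P_K)=\max_PJ(P,\ldots,P).\tag{9}$$

Between the two ends in (8), the answer is combinatorial. A *$K$-graph* is a $K$-uniform hypergraph. Let $\mathcal F$ be a possibly infinite or empty family of $K$-graphs, each with at least one edge. Its *Turán density* $\pi(\mathcal F)$ is the limit, as $n\to\infty$, of the largest edge density of an $n$-vertex $K$-graph containing no member of $\mathcal F$. Let $\Pi_K$ be the set of all such densities.

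**Theorem 5** (Turán Densities).

*(a) Let $K=2$. For every test model and every integer $r\ge2$,*
$$T^*(N,\varepsilon)=(1+o(1))\frac{\log N}{C_r}\qquad\text{for }\frac1r<\varepsilon<\frac1{r-1}.\tag{10}$$

*(b) Fix $K\ge2$. Consider the values $\Phi(R)$ over all test models and all continuity points $R>0$ of $\Phi$. The closure of this set is $\Pi_K$.*

**Theorem 6** (Pooling Models). *Fix $K$ and a pooling model.*

*(a) Suppose that $W(\cdot|k)=\beta^kW_0+(1-\beta^k)W_1$ for distinct distributions $W_0,W_1$ and some $0\le\beta<1$, with $0^0=1$. Then the strong converse holds.*

*(b) Suppose that $I(X_1;Y)>0$ under every i.i.d. input distribution attaining $C_\infty$. Then there is an $\varepsilon_0>0$ such that $T^*(N,\varepsilon)\sim(\log N)/C_\infty$ for all $0<\varepsilon<\varepsilon_0$.*

Part (a) covers dilution followed by arbitrary output noise, and hence the additive and dilution models of [3, 6]. The hypothesis of (b) holds for every *monotone* test, meaning one with real outcomes that are stochastically nondecreasing in $k$.

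The following examples are verified at the end of Section 4.

*Example A (noiseless and monotone).* Let $K=6$, and let a test report whether its pool contains fewer than three, exactly three, or more than three defectives. This is a semi-quantitative test in the sense of [19]. The strong converse fails.

*Example B (an explicit staircase).* Let $K=2$ and $\mathcal X=\{*,0,1\}$. If exactly one input differs from $*$, the outcome is that input. Otherwise it is a fair bit. Whenever $1/(2\varepsilon)$ is not an integer,
$$T^*(N,\varepsilon)\sim\left(4-\frac{2}{\lceil1/(2\varepsilon)\rceil}\right)\log_2N.\tag{11}$$

*Example C (pools with infinitely many steps).* Let $K=2$. A pool with exactly one defective tests positive, and any other pool returns a fair bit. Then $C(\varepsilon)$ has infinitely many jumps, accumulating at zero. So the hypothesis of Theorem 6(b) cannot be dropped.

*Remark:* The theorems of [3] assume i.i.d. entries, so these examples do not contradict them. A better design gives different roles to different types of items and fails when the defectives have an unfavorable combination of types. The favorable combinations form a hypergraph, and the designer makes it as dense as the rate permits.

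For instance, with three defectives no limiting success probability in Theorem 2 lies in $(0,2/9)$, by (19) and (20) below. By Theorem 5(b), there is a further gap immediately above $2/9$, common to all test models, exactly when $2/9$ is a jump for 3-graphs in the sense of Erdős; see [20].

## 4. PROOFS OF MAIN RESULTS

*Proof of Theorem 2.* Both directions use standard information-density thresholding; compare [7]. Lemma 1 is what allows the converse to cover every matrix.

Given a profile, a tuple $u$, a slot $s$ and a nonempty $\mathcal L\subset[K]$, put
$$Q_{u,s}^{\mathcal L}(y|x_{\mathcal L^c}):=\sum_{x_{\mathcal L}}W(y|x)\prod_{i\in\mathcal L}P_{u_i,s}(x_i),\qquad \imath_{u,s}^{\mathcal L}(x,y):=\log\frac{W(y|x)}{Q_{u,s}^{\mathcal L}(y|x_{\mathcal L^c})},\tag{12}$$
with $0/0=0$.

Let $X_i\sim P_{u_i,s}$ independently and $Y\sim W(\cdot|X)$. The variable $\imath=\imath^{\mathcal L}_{u,s}(X,Y)$ satisfies
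$$\imath\le-\log\prod_{i\in\mathcal L}P_{u_i,s}(X_i),\qquad \mathbb Ee^{-\imath}\le1.$$
Hence $\Pr[|\imath|>a]\le(|\mathcal X|^K+1)e^{-a}$ for $a>0$, and
$$\mathbb E\,\imath^4\le B\tag{13}$$
for a constant $B$ depending only on $K$ and $|\mathcal X|$.

*Achievability.* Fix a profile. Since $\mathcal V$ is finite, there is a $\gamma>0$ such that $\Gamma(u)>R$ implies $\Gamma(u)>R+2\gamma$. Give the items i.i.d. types with law $w$, and let the slots $s(t)$ of the tests cycle through $\mathcal S$. Given the types, draw all entries independently, using $P_{v,s(t)}$ for an item of type $v$ in test $t$. The types are part of the randomness shared with the estimator.

For a $K$-set $A$ with types $u$ and a nonempty $\mathcal L\subset A$, let
$$\Lambda(A,\mathcal L):=\exp\sum_{t=1}^T\imath^{\mathcal L}_{u,s(t)}(x_{A,t},Y_t),$$
where $A$ is identified with $[K]$. Accept $A$ if $\Lambda(A,\mathcal L)>N^{|\mathcal L|}e^{\gamma T}$ for every such $\mathcal L$. Return an accepted set if there is one.

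If the types of $\mathcal K$ satisfy $\Gamma(u)>R$, the law of large numbers shows that $\mathcal K$ is accepted with probability tending to one.

For $A\ne\mathcal K$, take $\mathcal L=A\setminus\mathcal K$. Given the types, the entries of $\mathcal L$ are independent of the pair formed by $Y^T$ and the entries of $\mathcal K$. By (12), $\mathbb E\Lambda(A,\mathcal L)\le1$. So $A$ is accepted with probability at most $N^{-|\mathcal L|}e^{-\gamma T}$. At most $\binom K\ell N^\ell$ sets have $|A\setminus\mathcal K|=\ell$, so some false set is accepted with probability at most $2^Ke^{-\gamma T}$.

The success probability is therefore at least $\Pr[\Gamma(U)>R]-o(1)$. Taking the supremum over profiles proves the lower bound in (5).

*Converse.* Fix a deterministic design and estimator, an integer $m$, and $0<\gamma<R/3$. Apply Lemma 1 and form the following profile. The types are the classes, weighted by their relative sizes. The slots are the $T$ tests. The distribution $P_{v,t}$ is the empirical distribution of the entries of class $v$ in test $t$.

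Draw $M_1,\ldots,M_K$ independently and uniformly from $[N]$, and use them as the defectives. Count any repetition as an error. This lowers the success probability by at most $K^2/N$. Let $U$ be the tuple of their classes, and put
$$X_t=(x_{M_it})_{i\le K},\qquad f_t=\imath^{\mathcal L}_{U,t}(X_t,Y_t),\qquad F_{\mathcal L}=\frac1T\sum_tf_t.$$
Given $U=u$, the vector $X_t$ has law $\prod_iP_{u_i,t}$. Thus $\mathbb E[F_{\mathcal L}|U]=I_{\mathcal L}(U)$, and (13) applies to each $f_t$.

We first show that $F_{\mathcal L}$ is concentrated given $U$. Fix $u$ and $t\ne t'$. Let $\Delta$ be the conditional joint law of $(X_t,Y_t)$ and $(X_{t'},Y_{t'})$ minus the product of its two marginals. Pinsker's inequality and data processing give
$$\|\Delta\|_1^2\le2I(X_t;X_{t'}|U=u).$$
By Cauchy–Schwarz and (13),
$$\begin{aligned}|\mathrm{Cov}(f_t,f_{t'}|U=u)|&\le\Big(\int f_t^2f_{t'}^2\,d|\Delta|\Big)^{1/2}\|\Delta\|_1^{1/2}\\&\le\sqrt{2B}\,\big(2I(X_t;X_{t'}|U=u)\big)^{1/4}.\end{aligned}$$
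The items $M_i$ are independent, so $I(X_t;X_{t'}|U)=K\,I(x_{Mt};x_{Mt'}|V)$. Jensen's inequality and (2) now yield
$$\mathbb E\big(F_{\mathcal L}-I_{\mathcal L}(U)\big)^2\le\eta:=\frac{\sqrt B}{T}+\sqrt{2B}\left(\frac{2K\log|\mathcal X|}{m}\right)^{1/4}.\tag{14}$$

Next we show that success requires $F_{\mathcal L}$ to be large. Let
$$E_{\mathcal L}:=\{TF_{\mathcal L}\le|\mathcal L|\log N-\gamma T\}.$$
On this event,
$$\prod_tW(Y_t|X_t)\le N^{|\mathcal L|}e^{-\gamma T}\prod_tQ^{\mathcal L}_{U,t}(Y_t|X_{t,\mathcal L^c}).\tag{15}$$
The product on the right is a probability density in $Y^T$ that depends only on $U$ and $M_{\mathcal L^c}$. For fixed $Y^T$ and $M_{\mathcal L^c}$, at most $K!$ values of $M_{\mathcal L}$ lead to success. Each tuple of items has probability $N^{-K}$. Integrating (15) and summing over $U$ and $M_{\mathcal L^c}$ therefore gives
$$\Pr[\text{success},\,E_{\mathcal L}]\le K!\,|\mathcal X|^{mK}e^{-\gamma T}.\tag{16}$$

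Suppose that no $E_{\mathcal L}$ occurs and that $|F_{\mathcal L}-I_{\mathcal L}(U)|\le\gamma$ for all $\mathcal L$. Then $\Gamma(U)\ge(\log N)/T-2\gamma>R-3\gamma$ for large $N$. By (14), (16) and Chebyshev's inequality,
$$P^*(N,T)\le\Phi(R-3\gamma)+2^K\left(\frac\eta{\gamma^2}+K!\,|\mathcal X|^{mK}e^{-\gamma T}\right)+\frac{K^2}N.\tag{17}$$
Let $N\to\infty$, then $m\to\infty$, and finally $\gamma\to0$. □

*Proof of Corollary 3.* Take $T=\lceil(\log N)/R\rceil$. If $0<R<C(\varepsilon)$, then $\Phi(R)>1-\varepsilon$, so $T^*(N,\varepsilon)\le T$ for large $N$.

If $R>C(\varepsilon)$, continuity gives an $\varepsilon'>\varepsilon$ with $R>C(\varepsilon')$. Then $\Phi(R-)\le1-\varepsilon'$, so $T^*(N,\varepsilon)>T$ for large $N$. □

*Proof of Theorem 4.* We begin by identifying $\Phi(R)$ as a Turán density. Call a $K$-graph *$R$-feasible* if some profile, with the vertices as types, has $\Gamma>R$ on every edge. Subgraphs of feasible $K$-graphs are feasible. Hence a $K$-graph is feasible exactly when it contains no member of the family $\mathcal F_R$ of infeasible ones. We claim that
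$$\Phi(R)=\pi(\mathcal F_R).\tag{18}$$

A feasible $K$-graph with $n$ vertices and $e$ edges gives $\Phi(R)\ge K!e/n^K$ under uniform weights. Thus $\Phi(R)\ge\pi(\mathcal F_R)$.

Conversely, fix a profile and give $n$ vertices i.i.d. types from $w$. Declare a $K$-set to be an edge if its types have $\Gamma>R$. This $K$-graph is feasible, and its expected density is $\Pr[\Gamma(U)>R]$. Letting $n\to\infty$ proves (18).

Suppose now that the complete $K$-graph $G_r$ on $r$ vertices is $R$-feasible. Average the constraint for $\mathcal L=[K]$ in (3) over all edges. In each slot the resulting average is at most $C_r$, so $R<C_r$. Consequently,
$$\Phi(R)\le\pi(\{G_r\})\le1-\binom rK^{-1}\qquad\text{for }R\ge C_r.\tag{19}$$
The last inequality holds because every $r$-set of vertices must miss an edge.

For a bound in the other direction, let $P_1,\ldots,P_r$ attain $C_r$. Use $r$ equally likely types, take the permutations $\sigma$ of $[r]$ as slots, and put $P_{v,\sigma}=P_{\sigma(v)}$. For a tuple $u$ of distinct types, $I_{\mathcal L}(u)$ depends only on $\ell=|\mathcal L|$. Call it $a_\ell$, and set $a_0=0$. By the chain rule and conditional independence of the inputs,
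$$a_\ell-a_{\ell-1}=I(X_\ell;Y,X_{\ell+1},\ldots,X_K|S).$$
Dropping $X_{\ell+1}$ and using symmetry shows that these increments are nonincreasing. Hence $a_\ell/\ell\ge a_K/K=C_r$, so $\Gamma(u)=C_r$. This proves
$$\Phi(R)\ge\frac{r(r-1)\cdots(r-K+1)}{r^K}\qquad\text{for }R<C_r.\tag{20}$$
The same computation with a single type gives $\Phi(R)=1$ for $R<C_\infty$.

Averaging over $r$-subsets shows that $C_{r+1}\le C_r$, and clearly $C_r\ge C_\infty$. Let $\bar P$ be the average of the optimal $P_1,\ldots,P_r$. Mutual information is nonnegative and concave in the joint input law, so
$$\frac{r(r-1)\cdots(r-K+1)}{r^K}\,C_r\le\frac1{r^K}\sum_{i_1,\ldots,i_K}J(P_{i_1},\ldots,P_{i_K})\le J(\bar P,\ldots,\bar P)\le C_\infty.$$
Thus $C_r\to C_\infty$.

By (19), $C_\infty\le C(\varepsilon)\le C_r$ for $\varepsilon<\binom rK^{-1}$. This gives the first part of (8). The second part follows from (19) and (20) with $r=K$. Therefore $C$ is constant if and only if $C_K=C_\infty$, and Corollary 3 gives the criterion (9). □

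*Proof of Theorem 5.* (a) For graphs, Turán's theorem [21] states that $\pi(\{G_r\})=1-1/(r-1)$. By (19) and (20),
$$\Phi(R)\ge1-\frac1r\quad(R<C_r),\qquad\Phi(R)\le1-\frac1{r-1}\quad(R\ge C_r).$$
So $C(\varepsilon)=C_r$ throughout the interval in (10), and Corollary 3 applies.

(b) For a finite $K$-graph $H$, let $\mathrm{Lag}(H)$ be the largest probability that $K$ i.i.d. vertices form an edge, over all distributions on its vertices. We use two published facts: $\Pi_K$ is closed [22], and every element of $\Pi_K$ is a limit of numbers $\mathrm{Lag}(H)$ [23]; see also [22]. The first fact and (18) give one inclusion.

For the other, it suffices to approximate each $\mathrm{Lag}(H)$. The value zero is attained at rates above $C_K$, so assume that $H$ has an edge. Define a model with $\mathcal X=V(H)\times\{0,1\}$. If the $K$ input vertices form an edge, the outcome is the sum of the input bits modulo two. Otherwise it is a fair bit. Put $R_0=(\log2)/K$.

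Taking the vertices as types, with uniform bits, gives $\Gamma=R_0$ on every edge. Hence $\Phi(R)\ge\mathrm{Lag}(H)$ for $R<R_0$.

For any input law,
$$I(X_1,\ldots,X_K;Y)\le\log2\cdot\Pr[\text{the input vertices form an edge}].$$
In any profile and any fixed slot, the input vertices are i.i.d. once we average over $U$. Thus $\mathbb E\Gamma(U)\le R_0\,\mathrm{Lag}(H)$. Markov's inequality now gives
$$\mathrm{Lag}(H)\le\Phi(R)\le\frac{R_0}R\,\mathrm{Lag}(H)\qquad(0<R<R_0).$$
Let $R\uparrow R_0$ through continuity points of $\Phi$. □

*Proof of Theorem 6.* (a) We verify (9) by equalizing Bernoulli parameters, in the spirit of [24]. Let $X_i\sim\mathrm{Bern}(p_i)$ independently, and put
$$a_i=\mathbb E\beta^{X_i}=1-(1-\beta)p_i.$$
Among the maximizers of $J$, choose one that minimizes $\sum_ia_i$.

Suppose that $a_1\ne a_2$, and replace both by $\sqrt{a_1a_2}$. This strictly lowers $a_1+a_2$ and raises $p_1p_2$ by some $c>0$. Since $\mathbb E\beta^{X_1+X_2}$ is unchanged, the law of $X_1+X_2$ on $\{0,1,2\}$ changes by $c(\beta,-1-\beta,1)$. This is a mean-preserving spread of $Z=\beta^{X_1+\cdots+X_K}$.

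The output law $P_Y$ depends only on $\mathbb EZ$, so it is unchanged. Moreover,
$$KJ=\mathbb E\,D\big(ZW_0+(1-Z)W_1\,\big\|\,P_Y\big)$$
is the expectation of a convex function of $Z$. Thus $J$ does not decrease, which contradicts our choice. All the $p_i$ are therefore equal.

(b) By (19), it suffices to show that $C_r=C_\infty$ for some finite $r$. The constants below depend only on $K$ and $W$.

Let the Bernoulli parameters $p_1,\ldots,p_r$ attain $C_r$. Write $p$ for their mean, $z_i=p_i-p$, and $v=\frac1r\sum_iz_i^2$. Let $U$ be a uniform tuple of $K$ distinct indices. Given $U$, let $X_i\sim\mathrm{Bern}(p_{U_i})$ independently. Then
$$KC_r=I(X;Y|U)=I(X;Y)-I(U;Y).\tag{21}$$
Since $\sum_iz_i=0$,
$$\mathbb E[z_{U_j}|U_1,\ldots,U_{j-1}]=-\frac{z_{U_1}+\cdots+z_{U_{j-1}}}{r-j+1}.$$
As $|z_i|\le1$, it follows for $2\le j\le K$ that
$$\mathbb E[z_{U_1}\cdots z_{U_j}]=O\Big(\frac vr\Big),\qquad\mathbb E[z_{U_2}\cdots z_{U_j}|U_1=i]=O\Big(\frac{|z_i|+v}r\Big).\tag{22}$$
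Expanding the product of Bernoulli probabilities shows that the law of $X$ is within $O(v/r)$ of $\mathrm{Bern}(p)^K$.

Because $C_r\ge C_\infty$, (21) now shows that every limit point of $p$, as $r\to\infty$, attains $C_\infty$. Let $d(p)$ be the total variation distance between the output laws given $X_1=0$ and $X_1=1$, when the other inputs are i.i.d. $\mathrm{Bern}(p)$. By hypothesis, for large $r$ the number $p$ lies in a fixed compact subset of $(0,1)$ on which $d(p)$ is bounded away from zero.

Mutual information is concave in the input law, so it is Lipschitz on compact subsets of the interior of the simplex. Hence
$$I(X;Y)\le KC_\infty+O(v/r).$$
By (22), the total variation distance between $P_{Y|U_1=i}$ and $P_Y$ is at least
$$d(p)|z_i|-O\big((|z_i|+v)/r\big).$$
The root mean square of these distances over $i$ is therefore at least $(d(p)-O(1/r))\sqrt v$. For large $r$, Pinsker's inequality gives $I(U;Y)\ge I(U_1;Y)\ge cv$ with $c>0$. Substituting in (21),
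$$KC_r\le KC_\infty+O(v/r)-cv\le KC_\infty.\qquad\square$$

*Verification of the examples.* In Example A, i.i.d. inputs give the middle outcome probability $20p^3(1-p)^3\le5/16<1/3$. So $6C_\infty<\log3$. Now give three inputs the parameter $p$ and the other three the parameter $1-p$. The count is symmetric about three. The probability that it equals three moves from $1$ to $5/16$ as $p$ moves from $0$ to $1/2$. For some $p$ the outcome is therefore uniform. Thus $6C_6=\log3$, and (9) fails.

In Example B, put $a_i=1-P_i(*)$. Then
$$2J(P_i,P_j)\le(a_i+a_j-2a_ia_j)\log2,$$
with equality when the bits are uniform. The average of the right side over pairs is affine in each $a_i$, so it is maximized with all $a_i\in\{0,1\}$. Hence
$$2C_r=\frac{\lfloor r^2/4\rfloor}{\binom r2}\log2=\frac m{2m-1}\log2,\qquad m=\lceil r/2\rceil.$$
Equation (10) gives (11). The points $\varepsilon=1/3,1/5,\ldots$ are covered by monotonicity in $\varepsilon$.

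In Example C, let $a=\Pr[X_1\ne X_2]$ and let $h$ be the binary entropy. Then
$$2J=f(a):=h\big((1-a)/2\big)-(1-a)\log2.$$
This function is concave, and $f'(1/2)=\log(2/\sqrt3)>0$. For i.i.d. inputs $a\le1/2$, so $2C_\infty=f(1/2)$. For even $r$, give half the types the parameter $1/2+z$ and half the parameter $1/2-z$. More than half of the pairs then have $a=1/2+2z^2$, and the rest have $a=1/2-2z^2$. Taking $z$ small gives $C_r>C_\infty$. Since $C_r\to C_\infty$, (10) has infinitely many distinct steps. □

## 5. A GROWING NUMBER OF DEFECTIVES

The failure of the strong converse is not confined to fixed $K$. We now construct a pooling model in which the factor $1-\varepsilon$ in Fano's inequality is exact.

Let $q=\lfloor K^{1/4}\rfloor$. Call a pool a *hit* if its number of defectives is a multiple of $q$ lying in $[K/3,2K/3]$. The test reports whether the pool is a hit, and the answer is flipped with a fixed probability $\rho\in(0,1/2)$. Write $W_1$ and $W_0$ for the outcome laws of hits and non-hits, and put $D=D(W_1\|W_0)$.

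**Theorem 7** (Fano's Bound Can Be Exact). *Fix $\delta\in(0,1)$, and let $K\to\infty$ with $K\le N^{1-\delta}$. In the model above, for every fixed $\varepsilon\in(0,1)$,*
$$T^*(N,\varepsilon)=(1-\varepsilon+o(1))\,\frac qD\log\binom NK.\tag{23}$$

*Proof.* Put $H=\log\binom NK\ge\delta K\log N$. We use the following fact twice. If $f\ge0$ is unimodal and summable on $\mathbb Z$, its sums over any two residue classes modulo $q$ differ by at most its total variation, which is $2\max f$.

*Converse.* For a pool of size $0<n<N$, the count $k$ is hypergeometric and hence unimodal. With $p=n/N$,
$$\Pr[k=j]=\Pr[\mathrm{Bin}(K,p)=j]\,\frac{\Pr[\mathrm{Bin}(N-K,p)=n-j]}{\Pr[\mathrm{Bin}(N,p)=n]}.$$
By Stirling's formula, the first factor is $O(K^{-1/2})$ for $j\in[K/3,2K/3]$. The ratio is $O(1)$ because $K\le N/2$ for large $N$. Both bounds are uniform in $n$.

Apply the fact above to this distribution restricted to $[K/3,2K/3]$. Every pool is a hit with probability at most $1/q+O(K^{-1/2})=(1+o(1))/q$; the empty and full pools never are. Comparing the outcome law with $W_0^T$ gives
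$$I(\mathcal K;Y^T)\le(1+o(1))TD/q.$$
Fano's inequality, $(1-\varepsilon)H\le I(\mathcal K;Y^T)+\log2$, proves the lower bound.

*Design.* Fix $\alpha\in(1-\varepsilon,1)$ and $\gamma>0$, and take $T=\lceil(1+\gamma)\alpha qH/D\rceil$. Give each item an independent fair label $b_n\in\{0,1\}$, which it keeps for all tests. For each test, draw a fresh $z$ uniformly from $[0,\alpha q]$. Then include the items independently, with probability
$$(q+2z)/K\quad\text{if }b_n=0,\qquad\qquad 1-q/K\quad\text{if }b_n=1.$$

Let $K_1\sim\mathrm{Bin}(K,1/2)$ be the number of defectives labeled one. Call the labels *favorable* if $|K-2K_1|\le K^{2/3}$ and some multiple $j$ of $q$ lies in
$$[K_1+q^{2/3},\;K_1+\alpha q-q^{2/3}].$$
Each residue of $K_1$ modulo $q$ has probability $1/q+O(K^{-1/2})$. So the labels are favorable with probability $\alpha-o(1)$. Condition on favorable labels from now on. The tests are then i.i.d., and $j\in[K/3,2K/3]$ for large $K$.

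*Frequency of hits.* Given $z$, the count $k$ has mean
$$K_1+z+(K-2K_1)(q+z)/K=K_1+z+o(1)$$
and variance at most $3q$. By Chebyshev's inequality, $\Pr_z[k>j]$ rises from $o(1)$ at $z=0$ to $1-o(1)$ at $z=\alpha q$.

Let $k^{(n)}$ be the count without item $n$. Then
$$\frac d{dz}\Pr\nolimits_z[k>j]=\frac2K\sum_{n\in\mathcal K:\,b_n=0}\Pr\nolimits_z[k^{(n)}=j]\le\frac{2(K-K_1)}{K(1-3q/K)}\Pr\nolimits_z[k=j].$$
The last prefactor is $1+o(1)$. Integrating over $z$ shows that the probability $\mu$ of a hit is at least $(1-o(1))/(\alpha q)$. For large $N$, therefore,
$$T\mu D\ge(1+\gamma/2)H.\tag{24}$$

*Decoding.* For a $K$-set $A$, let $h_t(A)$ indicate that pool $t$ would be a hit if $A$ were the defective set. The estimator maximizes
$$\Lambda(A):=\prod_{t:\,h_t(A)=1}\frac{W_1(Y_t)}{W_0(Y_t)}.$$
The variable $\log\Lambda(\mathcal K)$ has mean $T\mu D$ and variance $O(T\mu)$. So it is at least $(1-o(1))T\mu D$ with probability tending to one.

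Let $d=|A\setminus\mathcal K|\ge1$. Given $z$ and the entries of $\mathcal K$, the count of $A$ in a pool is a constant plus $d$ independent Bernoulli variables, each with variance at least $q/(2K)$. The characteristic function of a Bernoulli variable of variance $\sigma^2$ has modulus at most $e^{-\sigma^2(1-\cos\omega)}$. Fourier inversion therefore bounds every atom of the count by
$$a_d:=\frac1{2\pi}\int_{-\pi}^{\pi}\psi_d(\omega)\,d\omega,\qquad\psi_d(\omega):=\exp\Big(-\frac{dq}{2K}(1-\cos\omega)\Big).$$
Fourier inversion modulo $q$ likewise gives
$$\Pr[h_t(A)=1\,|\,h_t(\mathcal K)=1]\le\bar a_d:=\frac1q\sum_{i=0}^{q-1}\psi_d(2\pi i/q).\tag{25}$$
The function $\psi_d$ is even and decreases on $[0,\pi]$, so $\bar a_d\le a_d+2/q$. For large $q$, at least a third of the angles $2\pi i/q$ have nonpositive cosine. Hence also
$$1-\bar a_d\ge\tfrac13\big(1-e^{-dq/(2K)}\big).\tag{26}$$

First suppose that $d\ge K/\sqrt q$. Then $\bar a_d=o(1)$ uniformly in $d$. With $\chi^2=\chi^2(W_1\|W_0)$,
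$$\mathbb E\Lambda(A)=\big(1+\chi^2\Pr[h_t(A)=h_t(\mathcal K)=1]\big)^T\le e^{o(T\mu)}.$$
There are at most $e^H$ such sets. By Markov's inequality and (24), the probability that any of them has $\log\Lambda(A)\ge(1-o(1))T\mu D$ tends to zero.

Now suppose that $1\le d<K/\sqrt q$. By (25) and (26),
$$\Pr[h_t(A)\ne h_t(\mathcal K)]\ge c\,\mu d\sqrt q/K$$
for an absolute constant $c>0$. The Bhattacharyya bound and (24) give
$$\Pr[\Lambda(A)\ge\Lambda(\mathcal K)]\le\exp\Big(-\big(1-2\sqrt{\rho(1-\rho)}\big)\frac{c\,T\mu d\sqrt q}K\Big)\le N^{-c'd\sqrt q},$$
where $c'>0$ depends only on $\rho$ and $\delta$. At most $N^{2d}$ sets have a given $d$, so the sum of these probabilities tends to zero.

The overall success probability is thus at least $\alpha-o(1)$, which exceeds $1-\varepsilon$ for large $N$. Letting $\alpha\downarrow1-\varepsilon$ and $\gamma\downarrow0$ proves the upper bound. □

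## 6. CONCLUSION

For fixed $K$ and finitely many inputs, condition (9) decides whether the optimal number of non-adaptive tests is independent of the error probability to first order. When it is not, the dependence is governed by Turán densities.

Several questions remain. We do not determine the limits at the discontinuities of $\Phi$ and $C$. For $K\ge3$, formula (4) places no bound on the number of types. For growing $K$, we have solved one model and have no general formula. Finally, our converse needs a matrix fixed in advance, so it does not settle whether optimal adaptive testing has a strong converse for every test model with fixed $K$.

## 7. REFERENCES

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Stat.*, 1943.

[2] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, 2019.

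[3] V. Y. F. Tan and G. K. Atia, "Strong impossibility results for noisy group testing," in *ICASSP*, 2014.

[4] M. B. Malyutov, "The separating property of random matrices," *Math. Notes*, 1978.

[5] M. B. Malyutov and P. S. Mateev, "Screening designs for non-symmetric response function," *Mat. Zametki*, 1980.

[6] G. K. Atia and V. Saligrama, "Boolean compressed sensing and noisy group testing," *IEEE Trans. on Inf. Th.*, 2012.

[7] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," arXiv:1501.07440.

[8] J. Chen and J. Scarlett, "Exact thresholds for noisy non-adaptive group testing," arXiv:2401.04884.

[9] O. Johnson, "Strong converses for group testing in the finite blocklength regime," arXiv:1509.06188.

[10] J. Scarlett and V. Cevher, "Converse bounds for noisy group testing with arbitrary measurement matrices," in *Int. Symp. Inf. Th.*, 2016.

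[11] G. Dueck, "The strong converse to the coding theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, 1981.

[12] R. Ahlswede, "An elementary proof of the strong converse theorem for the multiple-access channel," *J. Combin. Inform. System Sci.*, 1982.

[13] T. S. Han and H. Yagi, "Information-spectrum methods for multiple-access channels, Part II: $\varepsilon$-capacity regions in the mixed finite-alphabet case," arXiv:2611.16653.

[14] P. Mathys, "A class of codes for a $T$ active users out of $N$ multiple-access communication system," *IEEE Trans. on Inf. Th.*, 1990.

[15] Y. Polyanskiy, "A perspective on massive random-access," in *Int. Symp. Inf. Th.*, 2017.

[16] G. O. H. Katona, "Graphs, vectors and inequalities in probability theory" (in Hungarian), *Mat. Lapok*, 1969.

[17] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

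[18] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *SODA*, 2012.

[19] A. Emad and O. Milenkovic, "Semiquantitative group testing," *IEEE Trans. on Inf. Th.*, 2014.

[20] P. Frankl and V. Rödl, "Hypergraphs do not jump," *Combinatorica*, 1984.

[21] P. Turán, "On an extremal problem in graph theory" (in Hungarian), *Mat. Fiz. Lapok*, 1941.

[22] O. Pikhurko, "On possible Turán densities," *Israel J. Math.*, 2014.

[23] W. G. Brown and M. Simonovits, "Digraph extremal problems, hypergraph extremal problems, and the densities of graph structures," *Discrete Math.*, 1984.

[24] W. Hoeffding, "On the distribution of the number of successes in independent trials," *Ann. Math. Stat.*, 1956.
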